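# An Affine Test for Well-Posedness of Demicontinuous Vector Optimization and Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a Banach space ordered by a closed normal cone with nonempty interior, and let $K$ be a compact convex metrizable set with a core point. We prove that all demicontinuous natural quasiconvex optimization problems from $K$ to $Z$ are generalized Levitin-Polyak well-posed if and only if every demicontinuous *affine* mapping from $K$ to $Z$ is norm continuous. For two such sets, neither a singleton, we also give necessary and sufficient conditions for well-posedness of all demicontinuous symmetric vector quasi-equilibrium problems, under separate and under joint natural quasiconvexity.

## 1. Introduction

A problem is well-posed, in the tradition of Tykhonov [1] and Levitin and Polyak [2], when its approximate solutions cluster at exact ones. For quasiconvex vector optimization this property was studied by Crespi et al. [3]. The symmetric vector quasi-equilibrium problem (SVQEP) is due to Fu [4], and its well-posedness was first studied by Zhang [5]. Farajzadeh [6] proved that it has solutions when the payoffs are demicontinuous and natural quasiconvex in the sense of Tanaka [7].

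Wang et al. [8, Theorem 16] stated that Farajzadeh's hypotheses also give well-posedness. They deduced a result for the vector optimization problem (VP) from $\mathbb R^n$ to $\mathbb R^l$ [8, Corollary 17]. In $\mathbb R^l$, however, demicontinuity is just continuity, and in infinite dimensions the proof of their theorem has a gap (Remark 13). This suggests a question which does not seem to have been considered: *for which feasible sets and which ordered spaces is demicontinuity enough?*

We answer it for Banach spaces $Z$ ordered by a closed normal cone $P$ with nonempty interior, and for compact convex metrizable sets with more than one point. Say that $(K,Z)$ *passes the affine test* if every demicontinuous affine mapping $K\to Z$ is norm continuous. All payoffs below are demicontinuous.

1. If $K$ has a core point, then all natural quasiconvex problems (VP) on $K$ are well-posed if and only if $(K,Z)$ passes the affine test (Theorem 9).
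2. All problems (SVQEP) with payoffs natural quasiconvex in each player's own variable are well-posed if and only if $Z$ has the Schur property (Theorem 12).
3. If both strategy sets have core points, then all problems (SVQEP) with jointly natural quasiconvex payoffs are well-posed if and only if two conditions hold: both sets pass the test, and either both are polytopes or $P$ has the positive Schur property (Theorem 14).

The first statement is the main one. It reduces a nonlinear question to compactness of linear operators, and it shows that the cone plays no role. For example, on the weakly compact unit ball of $\ell_q$, with values in $\ell_p$, all these problems are well-posed exactly when $p<q$ (here $1<q<\infty$ and $1\le p<\infty$).

The closest earlier results concern real convex functions. Salinetti and Wets [9] compared pointwise convergence with epi-convergence. Borwein, Fabian, and Vanderwerff [10, 11] described sequential properties of Banach spaces, including the Schur property, through convex functions. Gale et al. [12] proved upper semicontinuity of convex functions on polytopes. We also borrow the familiar device of differentiating almost everywhere with respect to a cube measure [13, Chapter 6]. Our objectives need not be convex or Lipschitz, so we first apply a radial average. It makes their scalarizations differences of convex functions while remaining affine in the scalarizing functional.

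Section 2 fixes the notation. Section 3 proves an automatic semicontinuity theorem. Sections 4 and 5 treat (VP) and (SVQEP), respectively.

## 2. Preliminaries

Let $Z\ne\{0\}$ be a real Banach space, let $P\subset Z$ be a closed convex normal cone, and let $k_0\in\operatorname{int}P$. Put
$$B=\{b\in Z^*: b\ge0\text{ on }P,\ b(k_0)=1\},\qquad \xi(z)=\max_{b\in B}b(z).$$
We use the following standard facts [14, Section II.1].

- $B$ is convex and weak\* compact, and it spans $Z^*$.
- $z\in-P$ if and only if $\xi(z)\le0$, and $z\in-\operatorname{int}P$ if and only if $\xi(z)<0$.
- $\|z\|=\max\{\xi(z),\xi(-z)\}$ is an equivalent norm, which we adopt.
- Every weak\* continuous affine function on $B$ is the evaluation at a unique point of $Z$ (Kadison's theorem).

The letters $K,C,D$ denote nonempty compact convex metrizable subsets of real locally convex Hausdorff spaces. We write $A(K)$ for the Banach space of continuous affine real functions on $K$. We use a compatible metric $d(y,y')=\sum_{i\ge1}2^{-i}|a_i(y)-a_i(y')|$, where the $a_i\in A(K)$ take values in $[0,1]$ and separate points. Thus $d\le1$, and $d$ is convex in each variable.

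A point $p\in K$ is a *core point* if $p+\alpha(K-K)\subset K$ for some $\alpha>0$. Finite-dimensional sets and centrally symmetric sets have core points. If $p$ is a core point, so is $(1-u)y+up$ for all $y\in K$ and $0<u\le1$.

*Definition 1.* A mapping $f:K\to Z$ is called

(i) *demicontinuous* if $b\circ f$ is continuous for all $b\in Z^*$;

(ii) *natural $P$-quasiconvex* if $f([x_1,x_2])\subset[f(x_1),f(x_2)]-P$ for all $x_1,x_2\in K$;

(iii) *$P$-lower semicontinuous* ($P$-l.s.c.) if $\limsup_n\xi(f(x)-f(x_n))\le0$ whenever $x_n\to x$.

Every $P$-convex mapping satisfies (ii). Under (ii), $b\circ f$ is quasiconvex for every $b\in Z^*$ that is nonnegative on $P$.

Let $f,g:C\times D\to Z$. Throughout, $S:C\times D\to2^C$ and $T:C\times D\to2^D$ are continuous with nonempty closed convex values. For $\varepsilon\ge0$, consider the conditions
$$
\begin{aligned}
d(x,S(x,y))&\le\varepsilon,&\quad \xi(f(u,y)-f(x,y))&\ge-\varepsilon\quad\forall u\in S(x,y),\\
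d(y,T(x,y))&\le\varepsilon,& \xi(g(x,v)-g(x,y))&\ge-\varepsilon\quad\forall v\in T(x,y).
\end{aligned}\tag{1}
$$
The solutions of (SVQEP) are the pairs satisfying (1) with $\varepsilon=0$. For $f:K\to Z$, the problem (VP) and its approximate solutions are defined in the same way by
$$\xi(f(u)-f(x))\ge-\varepsilon\quad\forall u\in K.\tag{2}$$
Every minimizer of $b\circ f$, with $b\in B$, solves (VP).

*Definition 2* (see [5, 8]). An *LP sequence* is a sequence satisfying (1), or (2), with $\varepsilon=\varepsilon_n\to0$. The problem is *well-posed* (in the generalized Levitin-Polyak sense) if it has a solution and every LP sequence has a subsequence converging to a solution.

The solution set of a well-posed problem is closed.

*Definition 3.* The pair $(K,Z)$ *passes the affine test* if every demicontinuous affine mapping $K\to Z$ is norm continuous. A Banach space has the *Schur property* if its weakly null sequences are norm null. The cone $P$ has the *positive Schur property* if this holds for sequences in $P$.

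**Lemma 4.** (i) *If $f:K\to Z$ is demicontinuous, then $f$ is bounded, and $\{b\circ f:b\in B\}$ is compact and metrizable for pointwise convergence.*

(ii) *If $A(K)$ has the Schur property, then $(K,Z)$ passes the affine test.*

*Proof.* (i) The set $f(K)$ is weakly compact. The family in question is a continuous image of $B$, and restriction to a countable dense subset of $K$ maps it injectively and continuously into $\mathbb R^{\mathbb N}$.

(ii) Let $L$ be demicontinuous and affine. By (i) and dominated convergence, every sequence in $\{b\circ L:b\in B\}$ has a subsequence converging weakly in $A(K)$, hence uniformly. The family is therefore equicontinuous, which means that $L$ is norm continuous. $\square$

**Lemma 5.** (i) *If $f:K\to Z$ is demicontinuous and $P$-l.s.c., then (VP) is well-posed.*

(ii) *If $f,g$ are norm continuous and all $f(\cdot,y)$, $g(x,\cdot)$ are natural $P$-quasiconvex, then (SVQEP) is well-posed.*

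*Proof.* (i) A minimizer of any $b\circ f$, $b\in B$, is a solution. If an LP sequence $x_n$ converges to $x$, then for each $u\in K$,
$$\xi(f(u)-f(x))\ge\xi(f(u)-f(x_n))-\xi(f(x)-f(x_n)),$$
and the lower limit of the right side is nonnegative.

(ii) Fix $b\in B$. By the theorems of Berge and of Kakutani, Fan, and Glicksberg, the constrained game with losses $b\circ f$ and $b\circ g$ has an equilibrium. It solves (SVQEP), as in [6]. Suppose an LP sequence converges to $(x,y)$. Upper semicontinuity gives $x\in S(x,y)$ and $y\in T(x,y)$. Each $u\in S(x,y)$ is a limit of points $u_n\in S(x_n,y_n)$, and likewise for $T$. So we may pass to the limit in (1). $\square$

## 3. Semicontinuity of Demicontinuous Mappings

In the next two lemmas, $0$ is a core point of $K$. Put $U=K-K$, and let $E$ be the span of $U$, with the gauge $|\cdot|$ of $U$ as norm. Since $U$ is compact, $E$ is a Banach space. Unless the norm is mentioned, continuity and convergence refer to the original topology, in which $U$ is metrizable.

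**Lemma 6.** *Let $\theta:K\to\mathbb R$ be continuous and quasiconvex, with $\theta\le r$ on $tK$ for some $t\in(0,1)$. For $1\le a\le1/t$, the function*
$$\psi(y)=\int_a^{1/t}\big(\theta(y/s)-r\big)^+\,ds$$
*is continuous and convex on $K$.*

*Proof.* Continuity follows from dominated convergence. For $c\ge r$, the set $\{\theta\le c\}$ is closed and convex and contains $tK$. Its gauge $\gamma_c$ is thus convex and at most $1/t$ on $K$. For $y\in K$ and $s\ge1$, we have $\theta(y/s)>c$ if and only if $s<\gamma_c(y)$. Fubini's theorem gives
$$\psi(y)=\int_r^\infty(\gamma_c(y)-a)^+\,dc,$$
which is convex. $\square$

We write $\psi'(q;w)$ for the one-sided directional derivative.

**Lemma 7.** *Let $y_0+2\rho U\subset K$ with $\rho>0$. There is a probability measure $\mu$ on a norm compact subset of $y_0+\rho U$ with the following properties.*

(i) *For every continuous convex $\psi:K\to\mathbb R$, the functional $\mathcal D\psi(w)=\int\psi'(q;w)\,d\mu(q)$ is linear on $E$ and continuous on $K$.*

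(ii) *If continuous convex functions $\psi_n$ are uniformly bounded and converge pointwise to a continuous $\psi$, then $\mathcal D\psi_n(w)\to\mathcal D\psi(w)$ for every $w\in E$.*

*Proof.* Let $(e_i)$ be dense in $U$. Let $\mu$ be the law of $y_0+\rho\sum_{i\ge1}2^{-i}t_ie_i$, where the $t_i$ are independent and uniform on $[-1,1]$.

For $q\in y_0+\rho U$, the function $\psi'(q;\cdot)$ is sublinear, and
$$|\psi'(q;w)|\le2\rho^{-1}\|\psi\|_\infty|w|.\tag{3}$$
The derivative is Borel in $q$, being an infimum of continuous difference quotients. If $w_k\to w$ within a multiple of $U$, then for a small fixed $s>0$,
$$\psi'(q;\pm(w_k-w))\le\frac{\psi(q\pm s(w_k-w))-\psi(q)}{s}\longrightarrow0 .$$
By subadditivity, $\psi'(q;\cdot)$ is continuous on every multiple of $U$.

A convex function of one variable is differentiable off a countable set. By Fubini's theorem, for $\mu$-almost every $q$ we have $\psi'(q;e_i)=-\psi'(q;-e_i)$ for all $i$. For such $q$, density shows that $\psi'(q;\cdot)$ is odd, hence linear. Now (i) follows from (3) and dominated convergence.

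For (ii), comparison with difference quotients gives $\limsup_n\psi_n'(q;\pm w)\le\psi'(q;\pm w)$. Also $\psi_n'(q;w)\ge-\psi_n'(q;-w)$. Hence $\psi_n'(q;w)\to\psi'(q;w)$ whenever $\psi'(q;\cdot)$ is linear, and dominated convergence applies. $\square$

**Theorem 8.** *Assume that*

(1) *$K$ has a core point;*

(2) *$(K,Z)$ passes the affine test;*

(3) *$f:K\to Z$ is demicontinuous and natural $P$-quasiconvex.*

*Then $f$ is $P$-l.s.c.*

*Proof.* Suppose not. Then there are $x_n\to x$, $b_n\in B$, and $\delta>0$ such that
$$b_n(f(x_n))\le b_n(f(x))-\delta\qquad(n\ge1).\tag{4}$$
By Lemma 4 we may assume that $b_n\circ f\to b_0\circ f$ pointwise for some $b_0\in B$. Put $M=\sup_K\|f\|$. We shall construct an affine mapping that violates assumption (2).

(I) *Scalarizations with common levels.* Put $h=b_1\circ f$. Since $h(x_1)<h(x)$, there is a core point at which $h<h(x)$. Translate $K$ so that this point is $0$. Choose $r$ with $h(0)<r<h(x)$, and then $t\in(0,1)$ and $\varepsilon>0$ with
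$$\max_{tK}h+\varepsilon M\le r,\qquad h(x)-3\varepsilon M>r .$$
For $b\in B$ define
$$\theta_b=(b_1+\varepsilon b)\circ f,\qquad \theta_n=\theta_{b_n},\qquad\theta=\theta_{b_0}.$$
Each $\theta_b$ is continuous and quasiconvex, $\theta_b\le r$ on $tK$, and $|\theta_b-\theta|\le2\varepsilon M$. Moreover, $\theta(x)>r+2\varepsilon M$. Fix $c$ with
$$\max\{r+2\varepsilon M,\ \theta(x)-\varepsilon\delta\}<c<\theta(x).$$
By (4), $\theta_n(x_n)\le c$ for large $n$. Since $\theta_b(0)\le r$, quasiconvexity also gives
$$\theta_b(y/s)\ge\theta_b(y/s')\quad\text{if }y\in K,\ 1\le s\le s',\ \theta_b(y/s')>r.\tag{5}$$

By the intermediate value theorem, there are $0<\lambda'<\lambda<1$ with $c<\theta(\lambda'x)<\theta(\lambda x)$. Necessarily $\lambda'>t$. Put
$$y_0=\lambda x,\qquad\sigma=\lambda/\lambda'\in(1,1/t),\qquad\kappa=\theta(y_0)-\theta(y_0/\sigma)>0 .$$
The point $y_0$ is a core point. It lies in the relatively open set $V=\{y\in K:\theta(y/\sigma)>c\}$.

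(II) *Radial averages.* Define
$$\psi_{b,a}(y)=\int_a^{1/t}(\theta_b(y/s)-r)^+\,ds,\qquad G_b=\psi_{b,1}-\psi_{b,\sigma}.$$
By Lemma 6, $\psi_{b,1}$ and $\psi_{b,\sigma}$ are continuous and convex. They are bounded uniformly in $b$.

If $y\in V$ and $1\le s\le\sigma$, then $\theta(y/s)>c$ by (5), and so $\theta_b(y/s)>r$ for every $b$. Therefore
$$G_b(y)=\int_1^\sigma(\theta_b(y/s)-r)\,ds\qquad(y\in V,\ b\in B).\tag{6}$$
The right side is affine in $b$.

Fix $R>0$ with $y_0+2RU\subset K$. By (3), with $R$ in place of $\rho$, there is $\Lambda$ such that $w\mapsto G_b'(q;w)$ is $\Lambda$-Lipschitz for all $b\in B$ and $q\in y_0+RU$. Choose $\rho\in(0,R)$ so small that $y_0+\rho U\subset V$ and
$$\theta(q)-\theta(q/\sigma)\ge\frac\kappa2\quad(q\in y_0+\rho U),\qquad \Big(\frac1\lambda-1\Big)\Big(\frac\kappa2-\Lambda\rho\Big)>\Lambda\rho .\tag{7}$$

(III) *The affine mapping.* Take $\mu$ from Lemma 7 and put
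$$\ell_b(w)=\mathcal D\psi_{b,1}(w)-\mathcal D\psi_{b,\sigma}(w)=\int G_b'(q;w)\,d\mu(q).$$
Each $\ell_b$ is linear on $E$ and continuous on $K$. For fixed $w$, the function $b\mapsto\ell_b(w)$ is affine by (6).

This function depends only on $b\circ f$. By dominated convergence and Lemma 7(ii), it is sequentially continuous for pointwise convergence of $b\circ f$. By Lemma 4(i), it is therefore weak\* continuous on $B$.

Kadison's theorem now gives a mapping $L:K\to Z$ with $b(Ly)=\ell_b(y)$ for all $b\in B$. It is affine, and it is demicontinuous because $B$ spans $Z^*$. By assumption (2), $\|Lx_n-Lx\|\to0$. Consequently,
$$\ell_{b_n}(x_n-y_0)=b_n(Lx_n-Lx)+\ell_{b_n}(x-y_0)\longrightarrow\ell_{b_0}(x-y_0).\tag{8}$$

(IV) *An upper bound.* Fix $q\in y_0+\rho U$. For large $n$ we have $\theta_n(q/\sigma)>c\ge\theta_n(x_n)$. For $1\le s\le\sigma$, it follows from (5) and quasiconvexity that
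$$\theta_n(q/s)>c\ge\theta_n(x_n/s).$$
Hence $\theta_n(y/s)\le\theta_n(q/s)$ for all $y\in[q,x_n]$. Thus $G_{b_n}\le G_{b_n}(q)$ on $[q,x_n]$, and $G'_{b_n}(q;x_n-q)\le0$. So $G'_{b_n}(q;x_n-y_0)\le\Lambda\rho$ for large $n$.

These derivatives are bounded by $\Lambda$, uniformly in $q$ and $n$. Fatou's lemma gives
$$\limsup_n\ell_{b_n}(x_n-y_0)\le\Lambda\rho.\tag{9}$$

(V) *A lower bound.* For $q\in y_0+\rho U$ and $u$ near $1$, formula (6) yields
$$G_{b_0}(uq)=u\int_{1/u}^{\sigma/u}(\theta(q/v)-r)\,dv .$$
Differentiating at $u=1$ and using (5) and (7), we get
$$G_{b_0}'(q;q)=\int_1^\sigma\big(\theta(q/v)-\theta(q/\sigma)\big)\,dv+\theta(q)-\theta(q/\sigma)\ge\frac\kappa2 .$$
Hence $G_{b_0}'(q;y_0)\ge\kappa/2-\Lambda\rho$. Since $x-y_0=(1/\lambda-1)y_0$, the second part of (7) gives $\ell_{b_0}(x-y_0)>\Lambda\rho$. This contradicts (8) and (9). $\square$

## 4. Well-Posedness of (VP)

**Theorem 9.** *Assume that $K$ has a core point. The following statements are equivalent:*

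(1) *$(K,Z)$ passes the affine test;*

(2) *every demicontinuous natural $P$-quasiconvex $f:K\to Z$ is $P$-l.s.c.;*

(3) *(VP) is well-posed for every such $f$;*

(4) *(VP) has a closed solution set whenever $f=L+s(\cdot)k_0$, with $L$ demicontinuous and affine and $s:K\to\mathbb R$ continuous and convex.*

*Proof.* Theorem 8 gives (1)$\Rightarrow$(2), and Lemma 5 gives (2)$\Rightarrow$(3). The mappings in (4) are demicontinuous and $P$-convex, so (3)$\Rightarrow$(4).

Suppose that (1) fails, and let the demicontinuous affine mapping $L$ be norm discontinuous at $w$. After replacing $L$ by $L-Lw$ or its negative, we find $w_n\to w$, $b_n\in B$, and $\delta>0$ with $b_n(Lw_n)\le-5\delta$. By Lemma 4 we may assume that $b_n\circ L\to b_0\circ L$ pointwise.

Replace $L$ by $L-(b_0\circ L)k_0$ and put $\varphi_n=b_n\circ L$. Then $\varphi_n\to0$ pointwise, while $\min_K\varphi_n\le-4\delta$ for large $n$. By Baire's theorem, there is a nonempty relatively open set $O\subset K$ on which $\varphi_n\ge-\delta$ for all large $n$.

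Fix $e\in O$, and let $x_n$ minimize $\varphi_n+\delta d(\cdot,e)$. For large $n$ the minimum is at most $-3\delta$, so $x_n\notin O$. Along a subsequence, $x_n\to x\ne e$. Choose $a\in A(K)$ with $a(x)=1$ and $a(e)=0$. Put $z=Lx-Le$ and
$$f(y)=Ly-a(y)z+\Big(\delta d(y,e)+\frac\delta2d(y,x)\Big)k_0 .$$
This mapping has the form in (4). Since $f(e)-f(x)=-\frac\delta2d(x,e)k_0$, the point $x$ is not a solution.

Let $\tilde x_n$ minimize $b_n\circ f$, so that $\tilde x_n$ is a solution. Comparing $\tilde x_n$ with $x_n$, and using the minimality of $x_n$, we obtain
$$\frac\delta2d(\tilde x_n,x)\le\frac\delta2d(x_n,x)+2\|a\|_\infty|b_n(z)| .$$
Here $b_n(z)=\varphi_n(x)-\varphi_n(e)\to0$. Thus $\tilde x_n\to x$, and (4) fails. $\square$

Condition (1) does not mention $P$. So (2), (3), and (4) hold either for all closed normal cones with nonempty interior in $Z$, or for none. Such cones always exist, for example $\{z:b(z)\ge\frac12\|z\|\}$ with $\|b\|=1$.

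**Corollary 10.** *Consider the statement that (VP) is well-posed for every demicontinuous natural $P$-quasiconvex $f:K\to Z$.*

(i) *It holds for every $Z$ if $K$ is finite-dimensional or $K=[-1,1]^{\mathbb N}$.*

(ii) *Let $K$ be the unit ball of a separable reflexive space $F$, with the weak topology. It holds if and only if every bounded operator $F\to Z$ is compact. For $F=\ell_q$ and $Z=\ell_p$, with $1<q<\infty$ and $1\le p<\infty$, it holds if and only if $p<q$.*

(iii) *Let $K$ be the unit ball of $L_\infty[0,1]$, with the weak\* topology, and let $Z=\ell_p$, $1\le p<\infty$. It holds if and only if $p<2$.*

*Proof.* (i) The space $A(K)$ is finite-dimensional or isomorphic to $\ell_1$, so Lemma 4(ii) applies.

In (ii) and (iii), a demicontinuous affine mapping is, up to a constant, the restriction of a bounded operator. It is norm continuous on $K$ exactly when this operator is compact.

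In (ii), every bounded operator is demicontinuous on $K$. Every bounded operator $\ell_q\to\ell_p$ is compact for $p<q$, by Pitt's theorem [15, Section 2.1]. For $p\ge q$ the inclusion is not compact.

In (iii), for $p<2$, every bounded operator $L_\infty\to\ell_p$ factors through a Hilbert space [16, Chapter 3], and so is compact by Pitt's theorem. For $p\ge2$, let $r_n$ be the Rademacher functions. The operator $u\mapsto(\int ur_n)_n$ is demicontinuous on $K$ and is not compact. $\square$

Part (i) extends [8, Corollary 17] to infinite-dimensional objective spaces. The next example shows that the core point cannot be omitted from Theorems 8 and 9.

*Example 11.* For $k\ge1$, let $K_k\subset\mathbb R^{\mathbb N}$ be the sum of $\{u\ge0:\sum_nu_n\le1\}$ and $[0,1/k]^{\mathbb N}$. Let $K=\prod_kK_k$, with points $w=(w_{k,n})$.

Finitely supported linear forms and constants span a dense subspace of $A(K)$. The oscillation on $K$ of such a form $a=(a_k)$ is the sum of the oscillations of the $a_k$ on $K_k$. These lie between $\|a_k\|_1/k$ and $2\|a_k\|_1$. Hence $A(K)$ is isomorphic to an $\ell_1$-sum of $\mathbb R$ and spaces isomorphic to $\ell_1$. Such a sum has the Schur property [17]. By Lemma 4, $(K,Z)$ passes the affine test for every $Z$.

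Now let $Z$ be the space of convergent sequences with its usual cone, and let $f=(f_n)$, where
$$f_n(w)=\max\Big\{-1,\ -w_{1,1}-\min_{k\le n}w_{k,n}\Big\}.$$
Each $f_n$ is continuous and convex, with values in $[-1,0]$. Since $\limsup_nw_{k,n}\le1/k$, we have $f_n(w)\to\max\{-1,-w_{1,1}\}$, a continuous limit. Thus $f$ is demicontinuous and $P$-convex.

Let $x_n\in K$ have all its components equal to the $n$th unit vector. Then $x_n$ minimizes $f_n$, so it is a solution, and $x_n\to0$. But $f(x_1)-f(0)=(-1,-1,\dots)$, so $0$ is not a solution.

## 5. Well-Posedness of (SVQEP)

In this section, each of $C$ and $D$ has more than one point. Fix $\ell\in A(C)$ with $\ell(C)=[0,1]$, and $\bar x\in C$ with $\ell(\bar x)=1$.

**Theorem 12.** *The following statements are equivalent:*

(1) *$Z$ has the Schur property;*

(2) *(SVQEP) is well-posed whenever $f,g$ are demicontinuous and all $f(\cdot,y)$, $g(x,\cdot)$ are natural $P$-quasiconvex.*

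*Proof.* Under (1), demicontinuous mappings on $C\times D$ are norm continuous, and Lemma 5 gives (2).

If (1) fails, there are a weakly null sequence $z_n$ and $b_n\in B$ with $b_n(z_n)=1$. Choose distinct points $y_n\to e$ in $D$, all different from $e$. Choose continuous functions $\tau_n:D\to[0,1]$ with disjoint supports, such that $\tau_n(y_n)=1$ and $\tau_n(e)=0$. Let $S\equiv C$, $T\equiv D$, $g=0$, and
$$f(x,y)=\ell(x)k_0+(1-\ell(x))\sum_n\tau_n(y)z_n.\tag{10}$$
For $b\in Z^*$, the series $\sum_n\tau_nb(z_n)$ converges uniformly, so $f$ is demicontinuous. It is affine in $x$.

Since $b_n\circ f(\cdot,y_n)\equiv1$, each $(\bar x,y_n)$ is a solution. Since $f(\cdot,e)=\ell(\cdot)k_0$, the limit $(\bar x,e)$ is not. $\square$

*Remark 13.* Theorem 12 shows that [8, Theorem 16] fails for $C=D=[0,1]$ whenever $Z$ lacks the Schur property. In the proof given there, a strict inequality is obtained for each functional from some index on. That index depends on the functional, whereas [8, Lemma 15] needs all functionals at once.

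Uniqueness of the solution does not help. Take $C=D=[0,1]$, $\ell(x)=x$, $f$ as in (10), and $g(x,y)=|y-e|k_0$. The only solution is $(0,e)$, yet $(1,y_n)$ is an LP sequence.

**Theorem 14.** *Assume that $C$ and $D$ have core points. The following statements are equivalent:*

(1) *$(C,Z)$ and $(D,Z)$ pass the affine test, and either $C$ and $D$ are both polytopes or $P$ has the positive Schur property;*

(2) *every demicontinuous natural $P$-quasiconvex mapping $C\times D\to Z$ is norm continuous;*

(3) *(SVQEP) is well-posed whenever $f,g$ are demicontinuous and natural $P$-quasiconvex on $C\times D$.*

*Proof.* (1)$\Rightarrow$(2). The set $K=C\times D$ has a core point. An affine mapping on $K$ is a sum of affine mappings on the factors, so $(K,Z)$ passes the test. Let $f$ be as in (2), let $w_n\to w$ in $K$, and put $z_n=f(w_n)-f(w)$. By Theorem 8, $\varepsilon_n=\xi(-z_n)^+\to0$.

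The sequence $z_n+\varepsilon_nk_0$ is weakly null and lies in $P$. If $P$ has the positive Schur property, it follows that $\|z_n\|\to0$.

Suppose instead that $K$ is a polytope. It remains to prove $\limsup_n\xi(z_n)\le0$. If this fails, then along a subsequence $b_n(z_n)\ge2\delta>0$ and $b_n\circ f\to\varphi$ pointwise, with $b_n\in B$ and $\varphi$ continuous. For $0<t<1$, the polytope $w+t(K-w)$ is a neighborhood of $w$ in $K$. For small $t$, we have $\varphi\le\varphi(w)+\delta$ at its finitely many vertices. Quasiconvexity gives $\limsup_nb_n(f(w_n))\le\varphi(w)+\delta$, a contradiction.

(2)$\Rightarrow$(3). This follows from Lemma 5.

(3)$\Rightarrow$(1). Let $S\equiv C$ and $T\equiv D$. If $(D,Z)$ fails the test, Theorem 9 gives a demicontinuous $P$-convex mapping $h:D\to Z$ whose (VP) has a nonclosed solution set. Then $f=0$ and $g(x,y)=h(y)$ contradict (3). The case of $(C,Z)$ is symmetric.

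Finally, suppose that $P$ lacks the positive Schur property and, by symmetry, that $D$ is not a polytope. There are weakly null $z_n\in P$ and $b_n\in B$ with $b_n(z_n)=1$. By the Krein-Milman theorem, $D$ has distinct extreme points $e_n$ converging to a point $e$, with $e_n\ne e$. Choose disjoint open neighborhoods $O_n$ of the $e_n$ in $D$, with $e\notin O_n$ and $\operatorname{diam}O_n\to0$.

By Choquet's lemma, the open slices containing an extreme point form a base of its neighborhoods. So there are $a_n\in A(D)$ with $\{a_n>0\}\subset O_n$ and $\max_Da_n=1$. Choose $y_n$ with $a_n(y_n)=1$; then $y_n\to e$. Put $g=0$ and
$$f(x,y)=\ell(x)k_0+\sum_n\big(a_n(y)-\ell(x)\big)^+z_n .$$
At each point at most one term of the series is nonzero. Thus $f$ is jointly $P$-convex, and it is demicontinuous as in (10). Again $b_n\circ f(\cdot,y_n)\equiv1$ and $f(\cdot,e)=\ell(\cdot)k_0$. The solutions $(\bar x,y_n)$ converge to a point which is not a solution, contradicting (3). $\square$

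*Example 15.* Let $K$, $C$, and $D$ be finite-dimensional. The Lorentz cone $\{(t,v):\|v\|\le t\}$ in $\mathbb R\times F$ has the positive Schur property for every Banach space $F$. The usual cone of $C[0,1]$ does not. The table shows when all demicontinuous natural quasiconvex problems of each class are well-posed.

| Ordered space | (VP) | (SVQEP), jointly quasiconvex | (SVQEP), separately quasiconvex |
|---|---|---|---|
| $\mathbb R\times\ell_1$, Lorentz cone | yes | yes | yes |
| $\mathbb R\times\ell_2$, Lorentz cone | yes | yes | no |
| $C[0,1]$, usual cone | yes | exactly when $C,D$ are polytopes | no |
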